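# Heal21: Error Feedback for Mobile Byzantine Faults

Claude

*Autonomous unpublished manuscript*

**Abstract.** In large training systems, a faulty worker is often repaired and the next fault appears elsewhere. We study distributed optimization under such *mobile* faults: an adversary may replace up to $C$ replies of **every** worker by arbitrary vectors, and the local objectives may be arbitrarily different. Robust aggregation stalls in this setting, and repeating each query multiplies the running time by $C$. Our starting point is that the Clip21 recursion of Khirirat et al. [1], when run by the server, limits the damage of a false reply and then erases it. This leads to the Heal21 methods. With exact gradients, they need

$$O\Big(\frac{L\Delta}{\epsilon^2}+C\,\frac{\sqrt{L\Delta}}{\epsilon}\Big)\qquad\text{and}\qquad O\Big(\Big(\frac{LR^2}{\epsilon}\Big)^{1/2}+C\Big(\frac{LR^2}{\epsilon}\Big)^{1/3}\Big)$$

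rounds for smooth nonconvex and smooth convex problems, respectively. We prove that both bounds are optimal up to constants, among all randomized methods, once the number of workers is at least the factor multiplying $C$. We also obtain matching bounds for nonconvex problems with stochastic gradients.

## 1 Introduction

Byzantine faults are often temporary. A worker may return wrong gradients because i) its hardware fails intermittently, ii) its link is hijacked for a while, or iii) it is compromised until its software is reinstalled. Faults that move between machines are called *mobile* [3]. Dorfman, Yehya and Levy [2] showed how to learn under switching Byzantine workers when all workers have the same objective, and left the heterogeneous case open [2, Section 7]. This is the case we study.

### 1.1 The problem

A server and $n$ workers aim to solve

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$

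where each $f_i$ is $L$-smooth, i.e., has an $L$-Lipschitz gradient. We assume no similarity between the $f_i$ and no bound on their gradients. There are two regimes.

- **Nonconvex.** We have $f(x_0)-\inf f\le\Delta$ and want $\mathbf E\|\nabla f(\hat x)\|\le\epsilon$.
- **Convex.** Each $f_i$ is convex, $f$ has a minimizer $x_\star$ with $\|x_0-x_\star\|\le R$, and we want $\mathbf Ef(\hat x)-f(x_\star)\le\epsilon$.

In round $k$ the server broadcasts a point $x_k$, and worker $i$ computes $\nabla f_i(x_k)+\xi_k^i$. Given the past, the noises $\xi_k^1,\dots,\xi_k^n$ are independent and centered, with $\mathbf E\|\xi_k^i\|^2\le\sigma^2$.

An adversary knows the problem, the past and the current samples. It may replace any of the replies by arbitrary vectors, subject to one restriction:

> Over the whole run, at most $C$ replies of each worker are replaced.

The server knows the integer $C\ge1$, but not which replies were replaced. Every round may contain false replies, and in some rounds all replies may be false.

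This budget differs from the per-round bound in [2]. If only the fraction $\delta$ of faulty workers per round is bounded, the adversary can stay on the same workers forever. An error $\|\nabla f\|^2=\Omega(\delta\zeta^2)$ is then unavoidable, where $\zeta^2$ measures gradient dissimilarity [4, 5]. Handling arbitrary heterogeneity therefore requires some limit on how long a worker is faulty. Section 5.4 combines the two kinds of faults.

### 1.2 Optimization with repeated queries

If $\sigma=0$, the server can send each query $2C+1$ times and keep each worker's majority reply. Gradient descent and Nesterov's method then take

$$O\big(C\,L\Delta/\epsilon^2\big)\qquad\text{and}\qquad O\big(C\sqrt{LR^2/\epsilon}\big)$$

rounds. We know of no better earlier guarantee in this model that is independent of both $n$ and the heterogeneity.

**Table 1.** Known and new results. Round counts are for $\sigma=0$ and omit constants. The lower bounds assume that $n$ is at least the factor multiplying $C$.

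| Method | Faults | Arbitrary heterogeneity? | Guarantee |
|---|---|---|---|
| Robust aggregation [4, 6, 10] | fixed minority | no | error floor |
| Filtering [7] | moving minority | no | error floor |
| RANGE [8] | Markovian | no | error floor |
| DynaBRO [2] | switching minority | no | identical $f_i$ only |
| Repetition, nonconvex | $C$ per worker | yes | $C\,L\Delta/\epsilon^2$ |
| **Heal21-SGD** (Thms 5.1, 6.1) | $C$ per worker | yes | $L\Delta/\epsilon^2+C\sqrt{L\Delta}/\epsilon$, **optimal** |
| Repetition, convex | $C$ per worker | yes | $C(LR^2/\epsilon)^{1/2}$ |
| **Heal21-AGD** (Thms 5.4, 6.2) | $C$ per worker | yes | $(LR^2/\epsilon)^{1/2}+C(LR^2/\epsilon)^{1/3}$, **optimal** |

### 1.3 Failure of robust aggregation on heterogeneous data

One false reply ruins a plain average. The usual remedy is to compare workers with one another, but this fails even when nothing is corrupted.

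**Example 1.1.** Let $d=1$ and $n\ge3$. Take $f_i(x)=x^2/2$ for $i<n$ and $f_n(x)=(x-na)^2/2$, so that $\nabla f(x)=x-a$. A rule that tolerates one bad input in the sense of [6] must return the common value whenever $n-1$ inputs agree. Gradient descent with such a rule never leaves $x_0=0$, although $|\nabla f(0)|=|a|$ is arbitrary.

## 2 Summary of Contributions

The example suggests comparing each worker only with its own past. Let $\mathrm{clip}_\tau$ denote the projection onto the ball $\{x:\|x\|\le\tau\}$. To remove the bias of gradient clipping, Khirirat et al. [1] keep one shift per worker and update it by

$$v_k^i=v_{k-1}^i+\mathrm{clip}_\tau(g_k^i-v_{k-1}^i),\tag{2}$$

where $g_k^i$ is the local gradient. Their key observation is that the error of the shift falls by an *additive* amount in each step, and so vanishes in finite time. We let the server hold the only copy of the shifts and apply (2) to untrusted replies.

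### 2.1 Error feedback for tracking under corruption

A false reply moves a shift by at most $\tau$, and a constant number of true replies undo the move. Consequently, $C$ false replies cause a total error of $O(\tau C^2)$, however long the run is (Theorem 4.3).

### 2.2 Heal21-SGD: the nonconvex regime

Combining this tracker with normalized steps gives the round complexity

$$O\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{n\epsilon^4}+C\Big(\frac{\sqrt{L\Delta}}{\epsilon}+\frac{\sigma^2}{\epsilon^2}\Big)\Big).\tag{3}$$

The first two terms are the fault-free complexity, including the linear speedup in $n$.

### 2.3 Heal21-AGD: the convex regime

For $\sigma=0$, we use (2) at several scales inside an accelerated proximal method. This gives

$$O\big((LR^2/\epsilon)^{1/2}+C\,(LR^2/\epsilon)^{1/3}\big)\tag{4}$$

rounds. In particular, Nesterov's rate survives $(LR^2/\epsilon)^{1/6}$ false replies from every worker.

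### 2.4 Lower bounds

Bound (4) is optimal if $n\ge(LR^2/\epsilon)^{1/3}$. Bound (3) is optimal if $n\ge\sqrt{L\Delta}/\epsilon$ and either $\sigma=0$ or $C\ge\log_2n$. No logarithmic factors are lost.

### 2.5 Extension 1: Few workers

If workers report exact values as well as exact gradients, the nonconvex complexity is $\Theta\big(L\Delta/\epsilon^2+C\min\{n,\sqrt{L\Delta}/\epsilon\}\big)$ for every $n$.

### 2.6 Extension 2: Adding permanently Byzantine workers

Heal21-SGD also tolerates a minority of workers that ignore the budget. Only this minority contributes to the error floor.

## 3 Related Work

### 3.1 Relation to literature on Byzantine robustness

Most of the theory concerns a fixed faulty set [4, 6, 11], including recent work on optimal and accelerated rates [13, 14]. Among the works that let the set move, Data and Diggavi [7] assume bounded dissimilarity, and Dorfman et al. [2] assume identical objectives.

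RANGE [8] is the closest in spirit. It takes robust means over a time window for each worker and normalizes its steps. However, it treats random faults and a common data distribution, and converges to a neighborhood. Wang and Tan [9] let all workers be corrupted, but bound the magnitude of the corruption. Van Erven et al. [16] treat outliers in a single gradient stream. In our model the averaged stream can be false in $nC$ rounds, which may be all of them. Work on unavailable clients [5, 15] assumes that the server sees which replies are missing.

### 3.2 Relation to literature on error feedback and clipping

Recursion (2) comes from [1], which builds on EF21 [17]. Islamov et al. [10] combine it with robust aggregation against a fixed faulty set. Their workers send increments, so a corrupted increment is never repaired. Centered clipping is due to [11]. Clipping gradient differences at a radius proportional to the displacement is due to Malinovsky et al. [12]. Normalized steps have been combined with error feedback in [18], and we analyze them as in [19].

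### 3.3 Relation to literature on acceleration and lower bounds

Our outer convex loop is that of Monteiro and Svaiter [20], used with a fixed proximal parameter as in [21]. The inner loop uses recursive regularization [22, 23] and an inexact analysis in the style of [24]. The hard instances adapt the chains and random rotations of [25, 27]. Extension 1 uses backtracking as in [29]. What is new is the analysis of (2) under corruption, its multiscale use for acceleration, and the resulting tight complexities.

## 4 Error Feedback for Tracking under Corruption

### 4.1 Basic properties of the clipping operator

Write $t_+=\max\{t,0\}$. As noted in [1], $\|\mathrm{clip}_\tau(x)-x\|=(\|x\|-\tau)_+$, and

$$v+\mathrm{clip}_\tau(g-v)=(1-\eta)v+\eta g,\qquad \eta=\min\{1,\tau/\|g-v\|\},$$

where $\eta=1$ if $g=v$.

### 4.2 Tracking one worker

Fix $\tau>0$ and $\rho\ge0$. Consider targets $a_0,\dots,a_K$ with $\|a_k-a_{k-1}\|\le\tau/4$, arbitrary vectors $\xi_k$, and arbitrary replies $g_k$. Starting from $v_0$, the tracker computes

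$$v_k=v_{k-1}+\mathrm{clip}_{\tau}(g_k-v_{k-1}),\qquad h_k=v_{k-1}+\mathrm{clip}_{\tau+4\rho}(g_k-v_{k-1}).\tag{5}$$

The shift $v_k$ moves slowly, so it is hard to drag away. The estimate $h_k$ has a wider threshold, so that ordinary noise passes through it unchanged. For $\rho=0$ both reduce to (2).

Call round $k$ *good* if $g_k=a_k+\xi_k$ and $\|\xi_k\|\le\rho$, and *bad* otherwise. Let $e_k:=(\|v_k-a_k\|-3\rho)_+$.

**Lemma 4.1 (Damage and repair).** In a bad round, $e_k\le e_{k-1}+5\tau/4$. In a good round, $e_k\le(e_{k-1}-\tau/4)_+$.

**Theorem 4.2 (Time to recover).** Suppose that $N$ of the rounds $1,\dots,K$ are bad. Then $e_{k-1}\le e_0+5\tau N/4$ for every $k\le K$, and $e_{k-1}>e_0$ for at most $6N$ values of $k$.

**Theorem 4.3 (Total error).** Under the same assumption,

$$\sum_{k=1}^K\|h_k-a_k-\xi_k\|\le Ke_0+9\tau N^2+8\rho N+\sum_{k=1}^K\|\xi_k\|\,\mathbb 1\{\|\xi_k\|>\rho\}.$$

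These statements are deterministic. They therefore hold even when the targets depend on the adversary's earlier choices.

## 5 Error Feedback for Distributed Optimization under Corruption

### 5.1 Nonconvex regime

**Algorithm 1: Heal21-SGD**

*Input:* $x_0$, stepsize $\gamma$, window $B\ge1$, horizon $K\ge2B$. Set $\tau=4L\gamma$ and $\rho=\sigma\sqrt{K/C}$.

1. Query $x_0$ for $4C$ rounds. Let $v_0^i$ be a geometric median of the replies of worker $i$. Set $x_1=x_0$.
2. For $k=1,\dots,K$:
   - Query $x_k$, and compute $v_k^i,h_k^i$ by (5) for each worker.
   - If $k<B$, set $x_{k+1}=x_k$.
   - Otherwise set $m_k^i=\frac1B\sum_{s=k-B+1}^kh_s^i$, $\ m_k=\frac1n\sum_im_k^i$ and $x_{k+1}=x_k-\gamma m_k/\|m_k\|$, with $0/0=0$.
3. Output $\hat x$, drawn uniformly from $x_B,\dots,x_K$.

**Theorem 5.1 (Convergence result).** With $\gamma=\sqrt{2\Delta/(L(BK+720C^2))}$, Heal21-SGD satisfies

$$\mathbf E\|\nabla f(\hat x)\|\le\sqrt{\frac{8L\Delta B}{K}}+\frac{2\sigma}{\sqrt{nB}}+76\Big(\frac CK\sqrt{L\Delta}+\sigma\sqrt{\frac CK}\Big).\tag{6}$$

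For $\epsilon\le\sqrt{L\Delta}$ and $B=1+\lfloor64\sigma^2/(n\epsilon^2)\rfloor$, it reaches accuracy $\epsilon$ within the number of rounds in (3).

For $\sigma=0$ the trade-off is simple. The sum of the gradient norms pays $\Delta/\gamma$ for descent and $O(L\gamma C^2)$ for the attack. Balancing the two costs gives $C\sqrt{L\Delta}$.

### 5.2 Convex regime

Here $\sigma=0$. A *vote of length $q$ at $x$* queries $x$ for $q$ rounds and records a most frequent reply $\hat g^i$ of each worker. Worker $i$ *loses* the vote if at least $q/2$ of its replies are replaced. Otherwise $\hat g^i=\nabla f_i(x)$. A *full vote* has length $2C+1$ and is never lost.

Given estimates $v=(v^i)$ of the local gradients at a point $w$, the operation $\mathrm{Move}(v,w\to x,q)$ holds a vote of length $q$ at $x$ and returns

$$v_+^i=v^i+\mathrm{clip}_{L\|x-w\|}(\hat g^i-v^i),\qquad i=1,\dots,n.$$

**Lemma 5.2.** Let $b^i=v^i-\nabla f_i(w)$ and $b_+^i=v_+^i-\nabla f_i(x)$. Then $\|b_+^i-b^i\|\le2L\|x-w\|$. If $b^i=0$ and worker $i$ does not lose the vote, then $b_+^i=0$.

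Let $\kappa:=LR^2/\epsilon\ge1$, and set

$$J=\max\{1,\lceil\tfrac16\log_2\kappa\rceil\},\quad\lambda=4^{-J}L,\quad\mu_j=4^j\lambda,\quad N_j=2^{J-j+8},\quad q=\lceil2^{-J}C\rceil.$$

The next routine tries to minimize $f+\frac\lambda2\|\cdot-y\|^2$.

**Algorithm 2: Attempt**

*Input:* a point $y$ and the exact gradients $v_0^i=\nabla f_i(y)$. Set $w_0=y$ and $\omega_0(x)=\frac\lambda2\|x-y\|^2$.

For stages $j=0,\dots,J-1$:

1. If $j\ge1$, set $v_j=\mathrm{Move}(v_{j-1},w_{j-1}\to w_j,N_jq)$ and $\omega_j(x)=\omega_{j-1}(x)+\frac{\mu_j-\mu_{j-1}}2\|x-w_j\|^2$.
2. Starting from $\tilde x_0=\tilde z_0=w_j$, compute for $t=1,\dots,N_j$
$$\tilde y_t=\tfrac{t-1}{t+1}\tilde x_{t-1}+\tfrac2{t+1}\tilde z_{t-1},\quad\tilde z_t=\tilde z_{t-1}-\tfrac t{4L}G_t,\quad\tilde x_t=\tfrac{t-1}{t+1}\tilde x_{t-1}+\tfrac2{t+1}\tilde z_t.\tag{7}$$
Here $G_t$ is $\nabla\omega_j(\tilde y_t)$ plus the average of the vectors returned by $\mathrm{Move}(v_j,w_j\to\tilde y_t,q)$.
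3. Set $w_{j+1}=\tilde x_{N_j}$.

Return $w_J$.

**Proposition 5.3 (Spoiling an attempt is costly).** If at most $nq/(16N_0)$ replies in total are replaced during an attempt, its output $x$ satisfies

$$\|\nabla f(x)+\lambda(x-y)\|\le\lambda\|x-y\|.\tag{8}$$

The server can check (8) with one full vote, so a spoiled attempt can be detected and repeated.

**Algorithm 3: Heal21-AGD**

Set $z_0=x_0$ and $S=\lceil\sqrt{2\lambda R^2/\epsilon}\rceil$. For $s=1,\dots,S$:

1. Set $y_s=\frac{s-1}{s+1}x_{s-1}+\frac2{s+1}z_{s-1}$ and hold a full vote at $y_s$.
2. Run Attempt from $y_s$ and hold a full vote at its output. Repeat until the output satisfies (8), and call that output $x_s$.
3. Set $z_s=z_{s-1}-\frac s{2\lambda}\nabla f(x_s)$.

**Theorem 5.4 (Convergence result).** Against every adversary, Heal21-AGD stops after $O(\kappa^{1/2}+C\kappa^{1/3})$ rounds, and $f(x_S)-f(x_\star)\le\epsilon$.

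### 5.3 Few workers

**Theorem 5.5.** Suppose that $\sigma=0$ and that a true reply is the pair $(f_i(x),\nabla f_i(x))$. Then a deterministic method finds $x$ with $\|\nabla f(x)\|\le\epsilon$ in $O(L\Delta/\epsilon^2+nC)$ rounds.

### 5.4 Adding permanently Byzantine workers

Suppose that only the workers in a fixed unknown set $\mathcal H$ obey the budget, where $|\mathcal H|\ge(1-\delta)n$ and $0<\delta\le1/4$. Let $f$ now be the average over $\mathcal H$. Assume that $\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$ and some $\zeta>0$.

**Theorem 5.6.** In Algorithm 1, let $c_k$ be a geometric median of $m_k^1,\dots,m_k^n$, and use

$$m_k=c_k+\frac1n\sum_{i=1}^n\mathrm{clip}_\Lambda(m_k^i-c_k),\qquad\Lambda=\sqrt{(\zeta^2+\sigma^2/B)/\delta}.$$

Then (6) holds up to an absolute constant factor, with the additional term $O(\sqrt\delta(\zeta+\sigma/\sqrt B))$.

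The term $\sqrt\delta\,\zeta$ is unavoidable even without mobile faults [4].

## 6 Lower Bounds

Consider any randomized method that uses at most $T$ rounds and reaches accuracy $\epsilon$ for every dimension, instance and adversary of Section 1.1. Below, $c_0>0$ is a sufficiently small absolute constant.

**Theorem 6.1 (Nonconvex regime).** If $\epsilon\le c_0\sqrt{L\Delta}$, then

$$T=\Omega\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{n\epsilon^4}+C\min\Big\{n,\frac{\sqrt{L\Delta}}\epsilon\Big\}\Big).$$

For $\sigma=0$, this holds even if replies include function values. If $C\ge\log_2n$, then also $T=\Omega(C\sigma^2/\epsilon^2)$.

**Theorem 6.2 (Convex regime).** If $\epsilon\le c_0LR^2$, then $T=\Omega(\kappa^{1/2}+C\min\{n,\kappa^{1/3}\})$, even with exact gradients and function values.

Both proofs give each of $m$ groups of workers one link of a chain. The adversary silences the groups in order, for $C$ rounds each. Since a link has weight about $1/m$ in $f$, the longest hard chain has $m\asymp\sqrt{L\Delta}/\epsilon$ links in the nonconvex regime and $m\asymp\kappa^{1/3}$ links in the convex regime. The attack is fixed in advance, so these terms persist even if the server is told who is faulty.

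## 7 Conclusions, Limitations and Extensions

Under a per-worker budget, mobile Byzantine faults cause no heterogeneity floor. We determined the number of additional rounds they cost, and showed that clipped error feedback attains it.

Our methods need to know $C$ and the problem constants, and the server stores a separate state for each worker. The constants in Heal21-AGD are large, and we report no experiments. The lower bounds are high-dimensional and treat workers as first-order oracles. Outside the setting of Theorem 5.5, we prove optimality only under the conditions of Section 2.4. Stochastic convex problems and adaptation to an unknown $C$ are natural next steps.

# Appendix

## A Basic Inequalities and Useful Lemmas

For $t\ge0$ and $\Lambda>0$,

$$(t-\Lambda)_+\le t^2/(4\Lambda).\tag{9}$$

The next two lemmas are standard.

**Lemma A.1.** Let $c$ minimize $\sum_{t=1}^M\|c-y_t\|$, and let $H$ be a set of at least $3M/4$ indices. Then $\|c-a\|\le\frac4M\sum_{t\in H}\|y_t-a\|$ for every $a$.

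*Proof.* The difference $\|c-y_t\|-\|a-y_t\|$ is at least $\|c-a\|-2\|y_t-a\|$ for $t\in H$, and at least $-\|c-a\|$ otherwise. These differences sum to at most zero, and $2|H|-M\ge M/2$. ∎

**Lemma A.2.** If $x^+=x-\gamma m/\|m\|$, then

$$f(x^+)\le f(x)-\gamma\|\nabla f(x)\|+2\gamma\|m-\nabla f(x)\|+L\gamma^2/2.$$

*Proof.* The case $m=0$ is immediate. Otherwise combine smoothness with

$$\langle\nabla f(x),m/\|m\|\rangle\ge\|m\|-\|m-\nabla f(x)\|\ge\|\nabla f(x)\|-2\|m-\nabla f(x)\|.\qquad∎$$

**Lemma A.3.** Let $Q$ be $2L$-smooth and $\mu$-strongly convex, with minimizer $p$. Run (7) for $N$ steps from $w$. Suppose that

$$\|G_t-\nabla Q(\tilde y_t)\|\le2L\theta_t\|\tilde y_t-w\|,\qquad\theta_t\ge0,\qquad\sum_{t=1}^Nt\theta_t\le\tfrac14.$$

Then $\|\tilde x_N-p\|\le\frac4N\sqrt{L/\mu}\,\|w-p\|$.

*Proof.* We drop the tildes. Put $a_t=t/(4L)$ and $A_t=t(t+1)/(8L)$. Then $A_t=A_{t-1}+a_t$, $2La_t^2\le A_t$ and $x_t-y_t=\frac{a_t}{A_t}(z_t-z_{t-1})$. Smoothness and then convexity give

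$$\begin{aligned}A_tQ(x_t)&\le A_t\big[Q(y_t)+\langle\nabla Q(y_t),x_t-y_t\rangle\big]+\tfrac12\|z_t-z_{t-1}\|^2\\&\le A_{t-1}Q(x_{t-1})+a_tQ(p)+a_t\langle\nabla Q(y_t),z_t-p\rangle+\tfrac12\|z_t-z_{t-1}\|^2.\end{aligned}$$

The update of $z_t$ gives

$$2a_t\langle G_t,z_t-p\rangle=\|z_{t-1}-p\|^2-\|z_t-p\|^2-\|z_t-z_{t-1}\|^2.$$

Hence $\phi_t:=A_t(Q(x_t)-Q(p))+\frac12\|z_t-p\|^2$ satisfies

$$\phi_t\le\phi_{t-1}+\tfrac12t\theta_t\|y_t-w\|\,\|z_t-p\|.$$

Let $r=\|w-p\|$ and $D=\max_{0\le t\le N}\|z_t-p\|\ge r$. Each $y_t$ is a convex combination of $z_0,\dots,z_{t-1}$, so $\|y_t-w\|\le2D$. Thus $\phi_t\le r^2/2+D^2/4$ for all $t$.

At an index attaining $D$, this gives $D^2\le2r^2$. Therefore $\frac\mu2A_N\|x_N-p\|^2\le\phi_N\le r^2$. It remains to use $A_N\ge N^2/(8L)$. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 4.1

Let $r=\|v_{k-1}-a_k\|$. Then

$$r\le e_{k-1}+3\rho+\tau/4.\tag{10}$$

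Since $\|v_k-v_{k-1}\|\le\tau$, the bound for bad rounds follows.

In a good round, $\|v_k-a_k\|\le(1-\eta)r+\eta\rho$, where $\eta=\min\{1,\tau/\|g_k-v_{k-1}\|\}$. If $\eta=1$ or $r\le3\rho$, this is at most $3\rho$, so $e_k=0$. Otherwise $\eta\ge\tau/(r+\rho)$ and $r>3\rho$, so

$$\|v_k-a_k\|\le r-\tau\frac{r-\rho}{r+\rho}\le r-\frac\tau2.$$

Now apply (10). ∎

### B.2 Proof of Theorem 4.2

Set $q_0=0$. Let $q_k=q_{k-1}+5$ in bad rounds and $q_k=(q_{k-1}-1)_+$ in good rounds. By Lemma 4.1 and induction, $e_k\le e_0+\tau q_k/4$. Clearly $q_k\le5N$.

A round with $q_{k-1}>0$ is either bad or lowers $q$ by one. There are at most $N$ rounds of the first kind and $5N$ of the second. ∎

### B.3 Proof of Theorem 4.3

In a good round, $\|g_k-v_{k-1}\|\le e_{k-1}+4\rho+\tau/4$ by (10). Hence

$$\|h_k-a_k-\xi_k\|=(\|g_k-v_{k-1}\|-\tau-4\rho)_+\le e_{k-1}.$$

In a bad round, $\|h_k-v_{k-1}\|\le\tau+4\rho$, and (10) gives

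$$\|h_k-a_k-\xi_k\|\le e_{k-1}+\tfrac54\tau+8\rho+\|\xi_k\|\,\mathbb 1\{\|\xi_k\|>\rho\}.$$

By Theorem 4.2, $\sum_ke_{k-1}\le Ke_0+7.5\,\tau N^2$. Summing over $k$ and using $N\le N^2$ proves the result. ∎

## C Proof of Theorem 5.1

Let $K'=K-B+1\ge K/2$. For $k\ge B$, define $r_k^i$ by

$$m_k^i=\nabla f_i(x_k)+\bar\xi_k^i+r_k^i,\qquad\bar\xi_k^i=\frac1B\sum_{s=k-B+1}^k\xi_s^i.\tag{11}$$

**Claim C.1.** For every worker that obeys the budget,

$$\sum_{k=B}^K\mathbf E\|r_k^i\|\le K'L\gamma\frac{B-1}2+180L\gamma C^2+19\sigma\sqrt{KC}.$$

*Proof.* We drop the index $i$ from the sequences. Steps have length at most $\gamma$, so Theorem 4.3 applies with $a_k=\nabla f_i(x_k)$. Suppose first that $\sigma>0$. We bound its terms in expectation.

*Initial error.* At least $3C$ of the first $4C$ replies are true. By Lemma A.1, $\|v_0-a_0\|$ is at most $1/C$ times the sum of the $4C$ initial noise norms. So $\mathbf E\|v_0-a_0\|^2\le16\sigma^2$, and (9) gives $\mathbf Ee_0\le\frac43\sigma^2/\rho$.

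*Bad rounds.* Let $M$ count the rounds $1\le k\le K$ with $\|\xi_k\|>\rho$. Each such event has conditional probability at most $\sigma^2/\rho^2=C/K$. Thus $\mathbf EM\le C$ and $\mathbf EM^2\le C+C^2$. Since $N\le C+M$, we get $\mathbf EN\le2C$ and $\mathbf EN^2\le5C^2$.

*Tails.* We have $\mathbf E\|\xi_k\|\mathbb 1\{\|\xi_k\|>\rho\}\le\sigma^2/\rho$.

Since $K\sigma^2/\rho=\rho C=\sigma\sqrt{KC}$, it follows that

$$\sum_{k=1}^K\mathbf E\|h_k-a_k-\xi_k\|\le45\tau C^2+19\sigma\sqrt{KC}.$$

If $\sigma=0$, the same bound holds because $e_0=0$ and $N\le C$. Finally,

$$\|r_k\|\le\frac1B\sum_{s=k-B+1}^k\big(\|h_s-a_s-\xi_s\|+L\gamma(k-s)\big).$$

Sum over $k$, noting that each $s$ lies in at most $B$ windows and that $\tau=4L\gamma$. ∎

The noises are orthogonal across workers and rounds, so $\mathbf E\|\frac1n\sum_i\bar\xi_k^i\|\le\sigma/\sqrt{nB}$. Sum Lemma A.2 over $k=B,\dots,K$, use $x_B=x_0$, and divide by $\gamma K'$. By (11) and Claim C.1,

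$$\mathbf E\|\nabla f(\hat x)\|\le\frac{2\Delta}{\gamma K}+\frac{L\gamma(BK+720C^2)}K+\frac{2\sigma}{\sqrt{nB}}+76\sigma\sqrt{\frac CK}.$$

For the stated $\gamma$, the first two terms sum to

$$\frac2K\sqrt{2L\Delta(BK+720C^2)}\le\sqrt{8L\Delta B/K}+76C\sqrt{L\Delta}/K.$$

This proves (6). For the stated $B$, each of the four terms of (6) is at most $\epsilon/4$ once

$$K\ge\max\big\{128L\Delta B/\epsilon^2,\ 304\,C\sqrt{L\Delta}/\epsilon,\ 304^2C\sigma^2/\epsilon^2\big\}.$$

As $\epsilon\le\sqrt{L\Delta}$, such a $K$ is at least $2B$ and at least $4C$. The total of $K+4C$ rounds is therefore bounded as in (3). ∎

## D Heal21-AGD

### D.1 Proof of Lemma 5.2

Both $v_+^i-v^i$ and $\nabla f_i(x)-\nabla f_i(w)$ have norm at most $L\|x-w\|$, which gives the first statement. Under the assumptions of the second, $\hat g^i-v^i=\nabla f_i(x)-\nabla f_i(w)$, so clipping is inactive. ∎

### D.2 Proof of Proposition 5.3

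Let $n\bar c$ be the number of replaced replies, so that $\bar c\le q/(16N_0)$. Define

$$b_j=\frac1n\sum_i\big(v_j^i-\nabla f_i(w_j)\big),\qquad Q_j(x)=f(x)+\omega_j(x)+\langle b_j,x\rangle.$$

Thus we treat the error in the shifts as a linear perturbation of the objective. We have $b_0=0$, and $Q_j$ is $2L$-smooth and $\mu_j$-strongly convex. Let $p_j$ be its minimizer, and put $r_j=\|w_j-p_j\|$.

Let $\beta_j$ be the fraction of workers that lost a vote in line 1 during stages $1,\dots,j$. These votes have length at least $N_jq$, so

$$\beta_j\le2\bar c/(N_jq).\tag{12}$$

By Lemma 5.2, all other workers have exact shifts in stages $0,\dots,j$.

**Claim D.1.** For $j\le J-1$, we have $\|w_{j+1}-p_j\|\le r_j/64$. In particular, $\|w_{j+1}-w_j\|\le2r_j$.

*Proof.* Let $\alpha_t$ be the fraction of workers that lose the vote at $\tilde y_t$ in stage $j$. These votes use disjoint rounds, so $\sum_t\alpha_t\le2\bar c/q$.

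In the notation of Lemma 5.2, $G_t-\nabla Q_j(\tilde y_t)$ is the average of the vectors $b_+^i-b^i$. At most a fraction $\theta_t=\beta_j+\alpha_t$ of them are nonzero, and each has norm at most $2L\|\tilde y_t-w_j\|$. Moreover,

$$\sum_tt\theta_t\le N_j^2\beta_j+N_j\sum_t\alpha_t\le4N_j\bar c/q\le\tfrac14.$$

So Lemma A.3 applies, and $4\sqrt{L/\mu_j}/N_j=1/64$. ∎

**Claim D.2.** For $j\le J-2$, we have $\|b_{j+1}-b_j\|\le2^{-16}\mu_jr_j$ and $r_{j+1}\le r_j/32$.

*Proof.* By Lemma 5.2, (12) and Claim D.1,

$$\|b_{j+1}-b_j\|\le2L\beta_{j+1}\|w_{j+1}-w_j\|\le\frac{Lr_j}{2N_0N_{j+1}}=2^{j-16}\lambda r_j\le2^{-16}\mu_jr_j.$$

Let $p'$ minimize $Q_j+\frac{\mu_{j+1}-\mu_j}2\|\cdot-w_{j+1}\|^2$. Since $Q_j(p')\ge Q_j(p_j)$, we must have $\|p'-w_{j+1}\|\le\|p_j-w_{j+1}\|$.

Adding the linear term $\langle b_{j+1}-b_j,\cdot\rangle$ gives $Q_{j+1}$, and moves the minimizer by at most $\|b_{j+1}-b_j\|/\mu_{j+1}$. Hence $r_{j+1}\le r_j/64+2^{-18}r_j\le r_j/32$. ∎

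The two claims imply, for $j\le J-1$,

$$\mu_jr_j\le8^{-j}\lambda r_0,\qquad\|b_j\|\le2^{-15}\lambda r_0,\qquad\|w_J-w_j\|\le3\cdot32^{-j}r_0.$$

Since $L=4\mu_{J-1}$, they also give $\|\nabla Q_{J-1}(w_J)\|\le2Lr_{J-1}/64\le\lambda r_0/8$. Now

$$\nabla f(w_J)+\lambda(w_J-y)=\nabla Q_{J-1}(w_J)-b_{J-1}-\sum_{j=1}^{J-1}(\mu_j-\mu_{j-1})(w_J-w_j).$$

The norm of this vector is at most $(\frac18+2^{-15}+\frac37)\lambda r_0\le0.6\lambda r_0$. On the other hand,

$$\|w_J-y\|\ge r_0-\|w_1-p_0\|-\|w_J-w_1\|\ge\big(1-\tfrac1{64}-\tfrac3{32}\big)r_0\ge0.8\,r_0.$$

This proves (8). ∎

### D.3 Proof of Theorem 5.4

**Step: Accuracy.** Let $g=\nabla f(x_s)$, $a_s=s/(2\lambda)$ and $A_s=s(s+1)/(4\lambda)$. Then $\lambda a_s^2\le A_s$ and $A_sy_s=A_{s-1}x_{s-1}+a_sz_{s-1}$. Squaring (8) gives

$$\langle g,x_s-y_s\rangle+\|g\|^2/(2\lambda)\le0.$$

Let $\phi_s=A_s(f(x_s)-f(x_\star))+\frac12\|z_s-x_\star\|^2$. By convexity,

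$$\begin{aligned}\phi_s-\phi_{s-1}&\le A_{s-1}\langle g,x_s-x_{s-1}\rangle+a_s\langle g,x_s-x_\star\rangle-a_s\langle g,z_{s-1}-x_\star\rangle+\tfrac{a_s^2}2\|g\|^2\\&\le A_s\big(\langle g,x_s-y_s\rangle+\|g\|^2/(2\lambda)\big)\le0.\end{aligned}$$

Thus $f(x_S)-f(x_\star)\le R^2/(2A_S)\le2\lambda R^2/S^2\le\epsilon$.

**Step: Number of rounds.** By Proposition 5.3, a rejected attempt contains more than $nq/(16N_0)\ge nC/(2^{12}4^J)$ replaced replies. At most $nC$ replies are replaced in total, so at most $2^{12}4^J$ attempts are rejected. Exactly $S=\lceil2^{-J}\sqrt{2\kappa}\rceil$ are accepted.

An attempt takes at most $\sum_j2N_jq\le2^{10}(C+2^J)$ rounds, and is accompanied by at most two full votes. Since $\kappa^{1/6}\le2^J\le2\kappa^{1/6}$, there are $O(\kappa^{1/3})$ attempts of $O(C+\kappa^{1/6})$ rounds each. ∎

## E Proofs of the Lower Bounds

### E.1 Hidden directions

Take $x_0=0$. Let $u_1,\dots,u_m$ be a uniformly random orthonormal system in $\mathbb R^d$, and write $z_l=z_l(x)=\langle u_l,x\rangle$. For a parameter $\nu>0$, call $x$ *$j$-blind* if $|z_l(x)|\le\nu\|x\|$ for all $l>j$.

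**Claim E.1.** Let $0=J_0\le J_1\le\dots\le J_T<m$. Suppose that for each round $k$ there is a map $S_k$, determined by $u_1,\dots,u_{J_k}$, such that the replies received for any $J_{k-1}$-blind query $x$ equal $S_k(x)$. If $d\ge m+2m(T+1)/\nu^2$, then the output of any $T$-round method is $(m-1)$-blind with probability at least $1/2$.

*Proof.* Run the method with the replies $S_k$, and count its output as query $T+1$. Query $k$ then depends only on the random seed and on $u_1,\dots,u_{J_{k-1}}$.

Given these, each $u_l$ with $l>J_{k-1}$ is uniform on the unit sphere of a subspace of dimension at least $d-m$. By Markov's inequality, $|z_l(x_k)|>\nu\|x_k\|$ has probability at most $1/(\nu^2(d-m))$. By a union bound, with probability at least $1/2$ every query $k$ is $J_{k-1}$-blind. On this event, the simulated run and the real run coincide. ∎

In each application $\nu$ does not depend on $d$, so the dimension can be chosen last. A lower bound on the expected error for random $u_1,\dots,u_m$ also holds for some fixed choice of them.

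**The sweeping adversary.** For $m\le n$, form disjoint groups $\mathcal G_1,\dots,\mathcal G_m$ of size $s=\lfloor n/m\rfloor\ge n/(2m)$. In rounds $(j-1)C+1,\dots,jC$, the adversary replaces the replies of $\mathcal G_j$ by zero.

Call an instance a *chain* if there is a function $f_\varnothing$, independent of the $u_l$, with the following properties.

- Workers outside the groups hold $f_\varnothing$.
- The function held by $\mathcal G_l$ is determined by $u_1,\dots,u_l$.
- For $l\ge2$, its value and gradient agree with those of $f_\varnothing$ wherever $|z_{l-1}|,|z_l|\le\nu\|x\|$.

For a chain, Claim E.1 applies with $T=mC$ and $J_k=\lceil k/C\rceil-1$ for $k\ge1$. Indeed, group $j=J_k+1$ is silent in round $k$. The earlier groups depend only on $u_1,\dots,u_{j-1}$. The later groups answer a $J_{k-1}$-blind query as $f_\varnothing$ does.

### E.2 Proof of Theorem 6.1

**Step: The chain.** Fix a nondecreasing $C^\infty$ function $\psi$ with $\psi=0$ on $(-\infty,\frac12]$ and $\psi=1$ on $[1,\infty)$. Let $\varphi(t)=4\arctan t+2\pi\in(0,4\pi)$. For $r\ge1$, and with the convention $z_0\equiv1$, put

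$$h_j(x)=-\Big(1-\psi\Big(\frac{\|x\|}{2r}\Big)\Big)\psi(z_{j-1})\varphi(z_j),\qquad H(x)=\frac12\|x\|^2+\sum_{j=1}^mh_j(x).$$

Each factor of $h_j$ is bounded, together with its first two derivatives, uniformly in $r\ge1$ and $d$. So $\|\nabla h_j\|\le\ell$ and $\|\nabla^2h_j\|\le\ell$ for an absolute constant $\ell\ge1$. Set $r=\ell m+1$ and $\nu=1/(4r)$. Note that $H(0)-\inf H\le4\pi m$.

We show that $\|\nabla H(x)\|\ge1$ at every $(m-1)$-blind point $x$. If $\|x\|\ge r$, then $\|\nabla H(x)\|\ge r-\ell m=1$. Otherwise the first factor of each $h_j$ equals one near $x$, and $z_m\le1/4$. Let $j\ge1$ be the first index with $z_j<1$. Then $\psi(z_{j-1})=1$. The term $h_{j+1}$, if present, is nonincreasing in $z_j$. Hence

$$\langle\nabla H(x),u_j\rangle\le z_j-\frac4{1+z_j^2}\le-1,$$

where the last inequality follows by considering $z_j\le-1$ and $|z_j|<1$ separately.

Let $H_i=\frac12\|x\|^2+\frac nsh_j$ for $i\in\mathcal G_j$, and $H_i=\frac12\|x\|^2$ for the other workers. These functions average to $H$ and are $3m\ell$-smooth. They form a chain, because $h_l$ and $\nabla h_l$ vanish if $\|x\|\ge2r$ or $z_{l-1}\le1/2$.

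Finally, set $f_i(x)=3\epsilon\theta H_i(x/\theta)$ with $\theta=9m\ell\epsilon/L$. Scaling does not affect blindness. Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le108\pi\ell m^2\epsilon^2/L\le\Delta$ for

$$m=\min\Big\{n,\Big\lfloor\frac1\epsilon\sqrt{\frac{L\Delta}{108\pi\ell}}\Big\rfloor\Big\}\ge1.$$

By Claim E.1, after at most $mC$ rounds we have $\mathbf E\|\nabla f(\hat x)\|\ge3\epsilon/2$. Therefore $T>mC$.

**Step: The fault-free terms.** We use two known results for randomized methods on $L$-smooth functions with initial gap $\Delta$, in sufficiently high dimension and for $\epsilon\le c_0\sqrt{L\Delta}$.

- With exact values and gradients, finding a point with gradient norm at most $\epsilon$ with probability at least $1/2$ takes $\Omega(L\Delta/\epsilon^2)$ queries [25, Theorem 2].
- With unbiased gradients of variance at most $\sigma^2$, reaching expected gradient norm $\epsilon$ takes $\Omega(L\Delta\sigma^2/\epsilon^4)$ queries [26, Theorem 3].

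Give all workers the same function. A round can be simulated by one query in the first case, and by $n$ queries in the second. Applying the first result at accuracy $3\epsilon$ with Markov's inequality, and the second directly, gives the first two terms.

**Step: The term $C\sigma^2/\epsilon^2$.** If $\sigma<3\epsilon$, it follows from $T>mC\ge C$. Otherwise let $p=9\epsilon^2/\sigma^2$. Consider the two one-dimensional instances in which every worker holds

$$f^\pm(x)=\tfrac L2x^2\pm3\epsilon x.$$

Their initial gap is $9\epsilon^2/(2L)\le\Delta$. A sample is $Lx\pm3\epsilon Z/p$ with a fresh $Z\sim\mathrm{Bernoulli}(p)$. It is unbiased and has variance at most $\sigma^2$. While its budget lasts, the adversary replaces every reply with $Z=1$ by $Lx$.

Suppose that $T\le C/(2ep)$. A given worker draws $Z=1$ more than $C$ times with probability at most

$$\binom T{C+1}p^{C+1}\le2^{-(C+1)}\le\frac1{2n}.$$

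Couple the two instances through the same seed and the same variables $Z$. With probability at least $1/2$, all replies equal $Lx$ and the two outputs agree. Since $|\nabla f^+(x)|+|\nabla f^-(x)|\ge6\epsilon$ for every $x$, one of the instances has expected error at least $3\epsilon/2$. Hence $T>C/(2ep)$. ∎

### E.3 Proof of Theorem 6.2

By scaling, assume $R=1$. Let $a=1/\sqrt m$.

**Step: The chain.** Let $c=a/(2m)$ and $\nu=c/2$, and let $\mathbb B$ be the closed unit ball. Define

$$X_1=\{x\in\mathbb B:z_1\ge a\},\qquad X_j=\{x\in\mathbb B:z_{j-1}-z_j\le c\}\quad(j\ge2).$$

Group $\mathcal G_j$ holds $\frac L2\mathrm{dist}(x,X_j)^2$, and the other workers hold $f_\varnothing=\frac L2\mathrm{dist}(x,\mathbb B)^2$. All these functions are convex and $L$-smooth. The unit vector $x_\star=a\sum_ju_j$ lies in every $X_j$, so $f(x_\star)=0$.

Let $\bar x=\mathrm{clip}_1(x)$. If $l\ge2$ and $|z_{l-1}(x)|,|z_l(x)|\le\nu\|x\|$, then $\bar x\in X_l$. The projections of $x$ onto $X_l$ and $\mathbb B$ then coincide, so the instance is a chain.

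Now let $x$ be $(m-1)$-blind. Consider the $m$ numbers $a-z_1(\bar x)$ and $z_{j-1}(\bar x)-z_j(\bar x)-c$, $j\ge2$. Their sum is

$$a-z_m(\bar x)-(m-1)c\ge a/2.$$

The $j$th number is at most $\sqrt2\,\mathrm{dist}(\bar x,X_j)$. Also $\mathrm{dist}(\bar x,X_j)\le\mathrm{dist}(x,X_j)$, because $\mathrm{clip}_1$ is nonexpansive and fixes $X_j$. By the Cauchy–Schwarz inequality,

$$f(x)\ge\frac1{2m}\cdot\frac L2\sum_j\mathrm{dist}(x,X_j)^2\ge\frac L{4m}\cdot\frac{a^2}{8m}=\frac L{32m^3}.$$

Take $m=\min\{n,\lfloor(\kappa/128)^{1/3}\rfloor\}\ge1$. By Claim E.1, the expected error after at most $mC$ rounds is at least $2\epsilon$. Therefore $T>mC$.

**Step: The fault-free term.** This bound is classical. We include the smoothing argument (see [28]) in a form that covers randomized methods with unbounded queries.

Now let $m=T+1$, $a=1/\sqrt m$, $c=a/(4m)$, $\theta=c/8$ and $\nu=c/16$. Define

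$$g_k(x)=\max\Big\{2\|x\|-3,\ \max_{j\le k}(z_j(x)-jc)\Big\},\qquad M_k(x)=\min_p\Big\{g_k(p)+\frac{\|p-x\|^2}{2\theta}\Big\}.$$

All workers hold $M_m$, which is convex and $1/\theta$-smooth. It has the same minimum and the same minimizers as $g_m$. The minimum is at most $g_m(-a\sum_ju_j)\le-a$, and so the minimizers have norm at most $3/2$.

Let $x$ be $(k-1)$-blind, and let $p$ attain the minimum defining $M_k(x)$. Since $g_k$ is $2$-Lipschitz, $\|p-x\|\le2\theta$. There are two cases.

- If $\|p\|\ge3$, the norm term attains the maximum in both $g_k(p)$ and $g_m(p)$.
- Otherwise $\|x\|\le4$, and $|z_l(p)|\le4\nu+2\theta=c/2$ for all $l\ge k$.

In both cases $g_m(p)=g_k(p)$. Since $g_m\ge g_k$, the point $p$ also attains the minimum defining $M_m(x)$. So $M_m$ and $M_k$ have the same value at $x$, and the same gradient $(x-p)/\theta$. Thus Claim E.1 applies with $J_k=k$.

For $k=m$, the same two cases show that $M_m(x)\ge-c/2-mc\ge-a/2$ at every $(m-1)$-blind point. The expected error is therefore at least $a/4$. Rescaling to smoothness $L$ and radius $R$ multiplies the error by $\frac49\theta LR^2$. This gives $\epsilon\ge LR^2/(288(T+1)^2)$, that is, $T=\Omega(\sqrt\kappa)$. ∎

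## F Proofs of the Extensions

### F.1 Proof of Theorem 5.5

The server first learns $f(x_0)$ by a full vote. It keeps a stack with $x_0$ at depth $0$, and a counter that starts at zero. Call an entry $x$ at depth $j$ *valid* if $f(x)\le f(x_0)-j\epsilon^2/(2L)$.

In each round the server queries the top entry $x$, at depth $j$, and averages the replies into $(\hat f,\hat g)$. It then applies the first applicable rule.

1. If $\|\hat g\|\le\epsilon$, increase the counter. If it reaches $nC+1$, output $x$.
2. If the counter is positive, decrease it.
3. If $j>0$ and $\hat f>f(x_0)-j\epsilon^2/(2L)$, pop $x$.
4. Push $x-\hat g/L$.

Call a round *dirty* if some reply is replaced, and *clean* otherwise. At most $nC$ rounds are dirty.

A clean push starts from a valid entry with gradient norm above $\epsilon$, so by smoothness it creates a valid entry. A clean pop removes an invalid entry, which must have been pushed in a dirty round. Hence there are at most $nC$ pops. Valid entries have depth at most $2L\Delta/\epsilon^2$, so the depth never exceeds $2L\Delta/\epsilon^2+nC$. There are therefore at most $2L\Delta/\epsilon^2+2nC$ pushes.

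The stack changes only when the counter is zero. Match each decrease with the latest unmatched increase. The two rounds of a pair give contradictory reports about the same point, so one of them is dirty. There are thus at most $nC$ pairs, and at most $nC+1$ unmatched increases.

In total, the method stops within $2L\Delta/\epsilon^2+6nC+1$ rounds after the initial vote. At that time, $nC+1$ rounds have reported a small gradient at the output point, and at least one of them was clean. ∎

### F.2 Proof of Theorem 5.6

Fix $k$ and write $g=\nabla f(x_k)$. For $i\in\mathcal H$, equation (11) reads $m_k^i=g+d^i+r_k^i$, where $d^i=\nabla f_i(x_k)-g+\bar\xi_k^i$. Put

$$D^2=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|d^i\|^2,\qquad\bar r=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\|r_k^i\|.$$

Then $\mathbf ED^2\le2(\zeta^2+\sigma^2/B)=2\delta\Lambda^2$. By Lemma A.1, $\|c_k-g\|\le4(D+\bar r)$.

Let $\tilde m^i=c_k+\mathrm{clip}_\Lambda(m_k^i-c_k)$. For $i\in\mathcal H$, inequality (9) gives

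$$\|\tilde m^i-m_k^i\|=(\|m_k^i-c_k\|-\Lambda)_+\le\|r_k^i\|+4\bar r+\frac{(\|d^i\|+4D)^2}{4\Lambda}.$$

For $i\notin\mathcal H$, we have $\|\tilde m^i-g\|\le\Lambda+4(D+\bar r)$. Since $\sum_{i\in\mathcal H}d^i=\sum_{i\in\mathcal H}\bar\xi_k^i$, averaging over all workers gives

$$\|m_k-g\|\le\Big\|\frac1n\sum_{i\in\mathcal H}\bar\xi_k^i\Big\|+7\bar r+\frac{25D^2}{4\Lambda}+\delta(\Lambda+4D).$$

Taking expectations,

$$\mathbf E\|m_k-\nabla f(x_k)\|\le\frac\sigma{\sqrt{nB}}+7\,\mathbf E\bar r+O\big(\sqrt\delta(\zeta+\sigma/\sqrt B)\big).$$

Claim C.1 applies to every $i\in\mathcal H$. Summing Lemma A.2 over $k$ as in Appendix C completes the proof. ∎
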